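# Before It Mixes: Relaxation and Approximation Guarantees for Glauber Dynamics on Independent Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Glauber dynamics of the hard-core model can need $e^{\Omega(\sqrt n)}$ steps to mix on disk graphs. We ask what it achieves in much less time. For intersection graphs of $n$ balls in a fixed dimension $d\ge2$, we prove that after $n^2\exp(O(\Lambda/\varepsilon^{d-1}))$ steps its relative entropy to equilibrium is at most $\varepsilon\Lambda\alpha$. Here $\alpha$ is the independence number, and $\Lambda$ is logarithmic in the clique number and the fugacity. The exponent is optimal at fugacity $1$, on unit ball graphs whose cliques are at least polynomially large in $1/\varepsilon$.

We then study the chain as an algorithm for maximum independent set. With a suitable fixed fugacity, it finds a $(1-\varepsilon)$-approximation in $n^{O(1/\varepsilon^d)}$ steps whenever bipartite induced subgraphs on $m$ vertices have separators of size $O(m^{1-1/d})$. This covers ball graphs and, with $d=2$, pseudo-disk graphs and graphs excluding a fixed minor. On unit ball graphs no fixed fugacity improves the order of this exponent. For $d\ge3$ no annealing schedule does, even an adaptive one.

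Finally, on every hereditary class closed under adding true twins, the fixed-fugacity chain attains a given approximation ratio in polynomial time if and only if local search of bounded radius does.

## 1 Introduction

### 1.1 Glauber Dynamics

Let $G=(V,E)$ be a graph with $n\ge2$ vertices and independence number $\alpha$, and let $\mathcal I(G)$ be the family of its independent sets. The *hard-core model* with fugacity $\lambda>0$ is the distribution $\pi(I)=\lambda^{|I|}/Z$ on $\mathcal I(G)$. A step of the *Glauber dynamics* draws a uniform vertex $v$. If no neighbor of $v$ is occupied, then $v$ becomes occupied with probability $\lambda/(1+\lambda)$ and vacant otherwise. We write $I_t$ for the state after $t$ steps and $\nu_t$ for its law.

Structural assumptions give mixing bounds at arbitrarily large fugacity. The mixing time is polynomial for bounded bipartite pathwidth [8] and for bounded treewidth [9]. Marin [18] proved the bound $(2\tilde\lambda)^{O(n^{1-1/d})}$ for ball graphs in $\mathbb R^d$, where $\tilde\lambda=\max(\lambda,1/\lambda)$. The square grid shows that the exponent is right in the plane [20]. Since one rarely runs a chain for that long, we study the following question.

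> **What does the Glauber dynamics achieve on geometric graphs long before it has mixed?**

### 1.2 Local Search and Simulated Annealing

One thing to ask of the chain is a large independent set. The natural benchmark is local search. An independent set $I$ is an *$r$-local optimum* if no independent set $X\subseteq V\setminus I$ with $|X|\le r$ has fewer than $|X|$ neighbors in $I$.

Chan and Har-Peled [4] showed that radius $O(\varepsilon^{-2})$ gives a $(1-\varepsilon)$-approximation on pseudo-disk graphs. Jartoux and Mustafa [13] showed that such analyses of geometric local search are tight. When balls in $\mathbb R^d$ are given explicitly, time $n^{O(1/\varepsilon^{d-1})}$ is possible by other means [3].

Less is known for the Glauber dynamics and for *simulated annealing*, in which $\lambda$ varies with time. Sasaki and Hajek [21] obtained an approximation scheme for matchings. Chen, Mikulincer, Reichman and Wein [5] proved strong lower bounds for independent sets, some of them for adaptive schedules.

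Liu et al. [17] and Davies and Tan [6] obtain guarantees without mixing in locally sparse graphs. On lattices, the use of free energy to follow the dynamics goes back to Holley [11]. We know of no earlier result showing that the chain is an approximation scheme on planar or disk graphs.

### 1.3 A Motivation from Wi-Fi Networks

The hard-core model describes which access points transmit in a CSMA network [15], and Marin [18] proposes the Glauber dynamics as a way to estimate their throughputs. Up to normalization, the *total throughput* is $T(\lambda)=\mathbb E_\pi|I|$, an increasing function of $\lambda$. We show that on ball graphs the chain estimates it in quasi-polynomial time, up to a small additive error and a small change of $\lambda$.

### 1.4 Contributions and organization

Let $b=\max_{U\neq\emptyset}|U|/\alpha(G[U])$ be the *Hall ratio* of $G$, and put
$$\Lambda=\ln(eb\tilde\lambda).$$
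The Hall ratio is bounded for graphs excluding a fixed minor. For ball graphs in fixed dimension it is within a constant factor of the clique number. Unless stated otherwise, hidden constants depend only on the graph class, and $\varepsilon\in(0,1)$.

In Section 3 we bound the relative entropy $D(\nu\|\pi)=\sum_I\nu(I)\ln(\nu(I)/\pi(I))$.

**Theorem 1.** *Let $G$ be a ball graph in $\mathbb R^d$ with $d\ge2$, or let $d=2$ and let $G$ exclude a fixed minor. For every $\lambda>0$ and every initial state,*
$$D(\nu_t\|\pi)\le\varepsilon\Lambda\alpha\qquad\text{for all }t\ge n^2\exp\big(O(\Lambda/\varepsilon^{d-1})\big).$$

The trivial bound is $\Lambda\alpha$. Theorem 1 multiplies it by $O\big((\Lambda/\ln(t/n^2))^{1/(d-1)}\big)$.

**Corollary 1.** *For the graphs of Theorem 1 and every initial state, the following hold.*

1. *For every $\lambda>0$ and all $t\ge n^2\exp(O(\Lambda^d/\varepsilon^{2d-2}))$,*
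$$T(e^{-\varepsilon}\lambda)-\varepsilon\alpha\le\mathbb E|I_t|\le T(e^{\varepsilon}\lambda)+\varepsilon\alpha.$$
2. *If $\lambda=(eb)^{3/\varepsilon}$, then $\mathbb E|I_t|\ge(1-\varepsilon)\alpha$ for all $t\ge n^2(eb)^{O(1/\varepsilon^d)}$.*

On planar graphs, the second bound is $2^{O(1/\varepsilon^2)}n^2$. In Section 4 we obtain an approximation scheme under a hypothesis on bipartite induced subgraphs only.

**Theorem 2.** *Fix a real $d>1$. Suppose that every bipartite induced subgraph of $G$ with $m$ vertices has a $\frac23$-balanced separator of size $O(m^{1-1/d})$. Let $\lambda=(5n)^{\lceil8/\varepsilon\rceil}$. From every initial state, with probability at least $1-2^{-n}$, the dynamics visits a set of size at least $(1-\varepsilon)\alpha$ within $n^{O(1/\varepsilon^d)}$ steps.*

The hypothesis holds for ball graphs in $\mathbb R^d$ [19]. With $d=2$, it holds for graphs excluding a fixed minor [1] and for pseudo-disk graphs, whose bipartite induced subgraphs are planar [4]. The chain needs no geometric representation.

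The next theorem determines which approximation ratios are attainable in polynomial time. Adding a *true twin* means duplicating a vertex and joining the two copies. Intersection classes are closed under this operation.

**Theorem 3.** *Let $\rho\in(0,1]$ and let $r\ge1$ be an integer.*

1. *Suppose that every $r$-local optimum of $G$ has size at least $\rho\alpha$, and let $\lambda=(5n)^{2r}$. From every initial state, with probability at least $1-2^{-n}$, the dynamics visits a set of size at least $\rho\alpha$ within $n^{O(r^2)}$ steps.*
2. *Let $\mathcal C$ be hereditary and closed under adding true twins. Suppose that some graph in $\mathcal C$ has an $r$-local optimum of size less than $\rho\alpha$. Then $\mathcal C$ contains arbitrarily large graphs on which the dynamics, started from $\emptyset$, visits a set of size at least $\rho\alpha$ within $n^{r-1/2}$ steps with probability $o(1)$, uniformly over all fixed $\lambda>0$.*

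For example, take packings of $k$-element sets with $k\ge3$, repetitions allowed. The bounds of Hurkens and Schrijver [12] show that the chain attains every ratio below $2/k$ in polynomial time, and no ratio above it.

In Section 5 we prove that our exponents are optimal in the following sense.

**Theorem 4.** *For every integer $d\ge2$ there is $c>0$ such that the following hold at $\lambda=1$.*

1. *Let $L$ be large and even, and let $M\ge(8dL^d)^8$ and $m\ge1$ be integers. Some unit ball graph in $\mathbb R^d$ with $b=\Theta(M^{2d})$ and $\alpha=\Theta(mL^d)$ has an initial state from which*
$$D(\nu_t\|\pi)\ge c\Lambda\alpha/L\qquad\text{for all }t\le\exp(c\Lambda L^{d-1}).$$
2. *There are arbitrarily large unit ball graphs in $\mathbb R^d$ with $T(1/e)\ge\alpha-2$, and initial states from which $\mathbb E|I_t|\le(1-\frac1{4d})\alpha$ for all $t\le\exp(c\ln^dn)$.*

The second item shows that quasi-polynomial time is necessary in Corollary 1(1) when cliques are large. For the last result, a *schedule* chooses a fugacity before each step as an arbitrary function of the past trajectory.

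**Theorem 5.** *For every integer $d\ge2$ there is $c>0$ with the following property. For every small enough fixed $\varepsilon$, there are arbitrarily large unit ball graphs in $\mathbb R^d$ on which the dynamics, started from $\emptyset$, visits a set of size at least $(1-\varepsilon)\alpha$ within $n^{c/\varepsilon^d}$ steps with probability $o(1)$. This holds uniformly over all fixed fugacities if $d=2$, and over all schedules if $d\ge3$.*

None of the lower bounds uses a complexity assumption.

## 2 Preliminaries

### 2.1 Graphs, Separators and Partition Function

**Notations.** For $U\subseteq V$, we write $\alpha(U)$ and $Z(U)$ for the independence number and the partition function of $G[U]$, and $N(U)$ for the set of neighbors of $U$. For disjoint sets, $Z(U\cup U')\le Z(U)Z(U')$, with equality if no edge joins them.

**Lemma 1.** *The graph $G[U]$ has at most $(eb)^{\alpha(U)}$ independent sets. Each has probability at least $e^{-\Lambda\alpha(U)}$ in the hard-core model on $G[U]$. In particular, $Z(U)\le e^{\Lambda\alpha(U)}$.*

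*Proof.* Assume $a=\alpha(U)\ge1$. There are at most $\sum_{j\le a}\binom{|U|}j\le(e|U|/a)^a\le(eb)^a$ independent sets. Their weights differ by a factor of at most $\tilde\lambda^a$. The last claim is the case of the empty set. ∎

**Separators.** Let $\phi(U)$ denote either $\alpha(U)$ or $|U|$. Both functions are monotone and subadditive, and both are additive on disjoint sets joined by no edge. Fix $d>1$ and put $p=1-1/d$.

We say that $G$ has *$\phi$-separators*, with constants $c\ge1$ and $\gamma\in(0,1)$, if every $U\subseteq V$ with $\phi(U)>c$ has a partition $(A,S,B)$ with no edge between $A$ and $B$ and
$$\phi(S)\le c\,\phi(U)^p,\qquad \phi(A\cup S),\ \phi(B\cup S)\le(1-\gamma)\phi(U).$$
The following is a version of Frederickson's divisions [10].

**Lemma 2.** *Let $G$ have $\phi$-separators, and let $\theta\in(0,1)$. There are nonempty sets $U_1,\dots,U_m$ covering $V$, and a set $S\subseteq V$, such that:*

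1. *the sets $V_i=U_i\setminus S$ are disjoint, and $N(V_i)\subseteq U_i$;*
2. *$\phi(U_i)=O(\theta^{-d})$ for all $i$, and $\sum_i\phi(U_i)\le2\phi(V)$;*
3. *$\sum_i\phi(U_i\cap S)\le\theta\phi(V)$.*

*Proof.* Put $\eta=(1-\gamma)^{-1/d}-1$ and $r=\max\{c,\gamma^{-1}(4c/(\eta\theta))^d\}$. If $\phi(V)\le r$, take $U_1=V$ and $S=\emptyset$.

Otherwise start from $V$, and split each set $U$ with $\phi(U)>r$ into two children $A\cup S_U$ and $B\cup S_U$. Let the $U_i$ be the leaves, and let $S$ be the union of all the $S_U$. At each split, a vertex outside $S$ goes to exactly one child together with all its neighbors. This proves (1).

Let $\sigma$ be the sum of $\phi(U)^p$ over internal nodes, and let $\tau=\sum_i\phi(U_i)$. For any $W\subseteq U$,
$$\phi((W\cap A)\cup S_U)+\phi((W\cap B)\cup S_U)\le\phi(W)+2\phi(S_U).$$
Apply this with $W=U$, and with $W$ the part of $U$ lying in separators of proper ancestors. Summing over the tree gives
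$$\tau\le\phi(V)+2c\sigma,\qquad\sum_i\phi(U_i\cap S)\le2c\sigma .$$

The values $\phi_1,\phi_2$ of the children of $U$ sum to at least $\phi(U)$, and each is at most $(1-\gamma)\phi(U)$. Hence each exceeds $\gamma r$, and $\phi_1^p+\phi_2^p\ge(1+\eta)\phi(U)^p$. Summing over internal nodes yields
$$\eta\sigma\le\sum_i\phi(U_i)^p\le(\gamma r)^{-1/d}\tau .$$
By the choice of $r$, we have $2c\sigma\le\theta\tau/2$. Thus $\tau\le2\phi(V)$, and (2) and (3) follow. ∎

### 2.2 Entropy and Dirichlet Form

Let $P$ be the transition matrix. It is an average of orthogonal projections of $L^2(\pi)$, so it is positive semidefinite. Its Dirichlet form is
$$\mathcal E(f)=\tfrac12\sum_{I,J}\pi(I)P(I,J)(f(I)-f(J))^2.$$

For a distribution $\nu$ and a set $W\subseteq V$, let $D_\nu(W)$ be the relative entropy of $\nu$ to $\pi$ conditionally on $I\setminus W$, averaged over $I\sim\nu$. By the chain rule, resampling a vertex $v$ lowers $D(\nu\|\pi)$ by exactly $D_\nu(v)$. Convexity then gives
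$$D(\nu P\|\pi)\le D(\nu\|\pi)-\frac1n\sum_vD_\nu(v).\tag{1}$$

With $h=\nu/\pi$ and $\pi_{\min}=\min_I\pi(I)$, we also use two standard inequalities:
$$D(\nu\|\pi)\le\Big(2+\ln\frac1{\pi_{\min}}\Big)\operatorname{Var}_\pi\sqrt h,\qquad n\,\mathcal E(\sqrt h)\le\sum_vD_\nu(v).\tag{2}$$
The first follows from [7, Theorem A.1]. The second is the inequality $\operatorname{Var}\sqrt h\le\operatorname{Ent}h$, applied at each vertex.

## 3 Relaxation on Geometric Graphs

We prove Theorem 1 for every graph with $\alpha$-separators. The idea is that small regions equilibrate quickly, and that the remaining relative entropy can be charged to their boundaries.

### 3.1 Separators for the independence number

For balls, the next lemma is due to Chan [3]. We include a proof for completeness.

**Lemma 3.** *The graphs of Theorem 1 have $\alpha$-separators.*

*Proof.* Let $U$ be a set of balls with $a=\alpha(U)$ large, and put $k=2\cdot3^d$. Take a smallest closed axis-parallel cube $Q$ such that the balls centered in $Q$ have independence number at least $a/k$. Let $s>0$ be its side and let $m=\lceil a^{1/d}\rceil$. For $1\le j\le m$, let $Q_j$ be the concentric cube of side $s(1+j/m)$.

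Call a ball *small* if its diameter is less than $s/(4m)$. Small balls meeting different boundaries $\partial Q_j$ are disjoint. So for some $j$, the small balls meeting $\partial Q_j$ have independence number at most $a/m$. Every other ball meeting $\partial Q_j$ contains a ball of diameter $s/(4m)$ that meets $\partial Q_j$. By volume, only $O(m^{d-1})$ of these are pairwise disjoint.

Let $S$ consist of the balls meeting $\partial Q_j$, and let $A$ and $B$ consist of those inside and outside. We have shown that $\alpha(S)=O(a^p)$. The cube $Q_j$ is covered by $3^d$ cubes smaller than $Q$, so $\alpha(A)\le a/2$. Moreover, $\alpha(A)\ge a/k-\alpha(S)$ and $\alpha(B)\le a-\alpha(A)$. Thus $\gamma=1/(2k)$ works for large $a$.

If $G$ excludes a fixed minor, then $|U|=O(a)$. By [1], there is a partition $(A,S,B)$ with no edge between $A$ and $B$, with $|S|=O(\sqrt a)$, and with at most two thirds of a fixed maximum independent set on each side. Each side contains at least $a/3-|S|$ vertices of that set. Hence each side has independence number at most $2a/3+|S|$. ∎

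### 3.2 Bounding the relative entropy

In this subsection $G$ has $\alpha$-separators. We first treat small regions, with the canonical paths of Marin [18].

**Lemma 4.** *Let $G'$ be an induced subgraph of $G$ with $1\le\alpha(G')\le r$, and let $\pi'$ be its hard-core model. Every distribution $\nu$ on $\mathcal I(G')$ satisfies*
$$D(\nu\|\pi')\le K\sum_{v\in V(G')}D_\nu(v),\qquad K=\exp(O(\Lambda r^p)).$$

*Proof.* Split $G'$ as $(A,S,B)$, concatenate recursively constructed path decompositions of $A$ and $B$, and add $S$ to every bag. Summing a geometric series shows that all bags have independence number at most $k=O(r^p)$. Refine the decomposition so that vertices are introduced and forgotten one at a time. Let $n'=|V(G')|\le br$.

To go from $I$ to $J$, delete each vertex of $I$ when it is introduced, and insert each vertex of $J$ when it is forgotten. The path has length at most $2n'$.

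A directed transition determines a vertex $v$ and one of these two events. Let $X$ be the bag containing $v$ at that event. Let $F$ be the set of vertices already forgotten at $X$, and $R$ the set not yet introduced. The smaller end of the transition is $W=(J\cap F)\cup(I\cap R)$. No edge joins $F$ and $R$, so the sum of $\pi'(I)\pi'(J)$ over pairs using the transition is at most
$$\frac{\lambda^{|W|}Z(F)Z(R)Z(X)^2}{Z(V(G'))^2}\le\pi'(W)e^{2\Lambda k}.$$

The stationary flow through the transition is at least $\pi'(W)/(2n'\tilde\lambda)$. Cauchy–Schwarz along the paths therefore gives $\operatorname{Var}f\le4n'^2\tilde\lambda e^{2\Lambda k}\mathcal E(f)$ for every $f$. By (2) and Lemma 1, we may take $K=4br\tilde\lambda(2+\Lambda r)e^{2\Lambda k}$. ∎

One cannot simply condition on the separator $S$ and treat the regions independently. A single occupied ball of $S$ may block a large part of the graph. We therefore let each region update its own boundary.

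**Lemma 5.** *Let $U_1,\dots,U_m$ be given by Lemma 2 with $\phi=\alpha$. Every distribution $\nu$ on $\mathcal I(G)$ satisfies*
$$D(\nu\|\pi)\le2\theta\Lambda\alpha+\sum_iD_\nu(U_i).$$

*Proof.* Let $I\sim\nu$, and let $\mathsf H$ denote Shannon entropy. Given $I\setminus U_i$, the measure $\pi$ is the hard-core model on $U_i\setminus N(I\setminus U_i)$. This set contains $V_i$, so
$$D_\nu(U_i)\ge\ln Z(V_i)-\mathsf H(I\cap U_i\mid I\setminus U_i)-\mathbb E|I\cap U_i|\ln\lambda.$$
By Lemma 1, $I\cap U_i\cap S$ has entropy at most $\alpha(U_i\cap S)\ln(eb)$. Its size is at most $\alpha(U_i\cap S)$. The chain rule gives
$$D_\nu(U_i)\ge\ln Z(V_i)-\mathsf H(I\cap V_i\mid I\setminus V_i)-\mathbb E|I\cap V_i|\ln\lambda-\Lambda\alpha(U_i\cap S).$$

The sets $V_i$ partition $V\setminus S$. Hence the conditional entropies sum to at most $\mathsf H(I)$, and $\sum_i\ln Z(V_i)\ge\ln Z-\ln Z(S)$. Since $D(\nu\|\pi)=\ln Z-\mathsf H(I)-\mathbb E|I|\ln\lambda$, summing over $i$ yields
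$$\sum_iD_\nu(U_i)\ge D(\nu\|\pi)-\mathbb E\big[\ln Z(S)-|I\cap S|\ln\lambda\big]-\theta\Lambda\alpha.$$
By Lemma 1, the expression in brackets is at most $\Lambda\alpha(S)\le\theta\Lambda\alpha$. ∎

*Proof of Theorem 1.* Take $\theta=\varepsilon/4$. Apply Lemma 4 in $U_i$, conditionally on $I\setminus U_i$, and average. This gives $D_\nu(U_i)\le K\sum_{v\in U_i}D_\nu(v)$ with $K=\exp(O(\Lambda/\varepsilon^{d-1}))$. There are at most $2n$ regions. With $\delta=\varepsilon\Lambda\alpha/2$, Lemma 5 implies
$$D(\nu\|\pi)\le\delta+2nK\sum_vD_\nu(v).$$
Write $D_t=D(\nu_t\|\pi)$. By (1),
$$D_{t+1}-\delta\le\Big(1-\frac1{2n^2K}\Big)(D_t-\delta).$$
Lemma 1 gives $D_0\le\Lambda\alpha$. Thus $D_t\le2\delta$ once $t\ge2n^2K\ln(2/\varepsilon)$. ∎

*Proof of Corollary 1.* For real $s$, the variational formula for relative entropy gives
$$s\,\mathbb E|I_t|\le D_t+\ln\mathbb E_\pi e^{s|I|}=D_t+\int_0^sT(e^x\lambda)\,dx\le D_t+sT(e^s\lambda).$$
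Apply Theorem 1 with $\varepsilon^2/\Lambda$ in place of $\varepsilon$, and take $s=\pm\varepsilon$. This proves the first item.

For the second, $\ln Z\ge\alpha\ln\lambda$ and $\mathsf H(I_t)\le\alpha\ln(eb)$. Therefore
$$(\alpha-\mathbb E|I_t|)\ln\lambda\le D_t+\alpha\ln(eb).$$
When $D_t\le\varepsilon\Lambda\alpha/2$, the right side is at most $\varepsilon\alpha\ln\lambda$. Since $\Lambda=O(\varepsilon^{-1}\ln(eb))$, Theorem 1 gives the stated time. ∎

## 4 Glauber Dynamics as an Approximation Algorithm

A *direct path* from $I$ to $I'$ is a sequence of independent sets that changes each vertex of $I\triangle I'$ once, one at a time. Our bound depends on three features of an improving path: its length, its gain per changed vertex, and how far the size drops along the way.

**Lemma 6.** *Let $\mathcal B\subseteq\mathcal I(G)$, $a\ge1$ and $\lambda=(5n)^a$. Suppose that every $I\in\mathcal B$ has a direct path to a set $I'$ such that*
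$$1\le|I\triangle I'|\le r,\qquad|I'|\ge|I|+|I\triangle I'|/a,$$
*and all sets on the path have size at least $|I|-k$. Then, from any initial state, the chain visits the complement of $\mathcal B$ within $n^{O(r+a(k+1))}$ steps with probability at least $1-2^{-n}$.*

*Proof.* Let $f$ vanish outside $\mathcal B$, and use the norm of $L^2(\pi)$. Then
$$\|f\|^2\le2\sum_{I\in\mathcal B}\pi(I)f(I')^2+2\sum_{I\in\mathcal B}\pi(I)(f(I)-f(I'))^2.$$
For each $W$, the sets $I$ with $I'=W$ have total probability at most
$$\pi(W)\sum_{j\ge1}n^j\lambda^{-j/a}=\pi(W)/4.$$
So the first term is at most $\|f\|^2/2$.

For the second term, apply Cauchy–Schwarz along the paths. A transition $(W,W')$ lies on the paths of at most $(n+1)^r$ sets $I$. Each of them has $\pi(I)\le\lambda^k\pi(W)$, and $P(W,W')\ge1/(2n\lambda)$. Consequently,
$$\|f\|^2\le K\mathcal E(f),\qquad K=16rn(n+1)^r\lambda^{k+1}.$$

As $P$ is positive semidefinite, its restriction to $\mathcal B$ has norm at most $1-1/K$. The probability of staying in $\mathcal B$ for $t$ steps is thus at most
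$$e^{-t/K}\pi_{\min}^{-1/2}\le e^{-t/K}(2\lambda)^{n/2}.$$
Take $t=\lceil Kn\ln(2\lambda)\rceil$. ∎

*Proof of Theorem 3(1).* If $|I|<\rho\alpha$, some independent set $X\subseteq V\setminus I$ with $|X|\le r$ has fewer than $|X|$ neighbors in $I$. Delete these neighbors and then insert $X$. Lemma 6 applies with length bound $2r$, $a=2r$ and $k=r$. ∎

With separators, we can improve both $a$ and $k$. Under the hypothesis of Theorem 2, bipartite induced subgraphs have $\phi$-separators for $\phi(U)=|U|$.

**Lemma 7.** *Under the hypothesis of Theorem 2, any two independent sets $I,I'$ are joined by a direct path whose sets all have size at least $\min(|I|,|I'|)-O(|I\triangle I'|^p)$.*

*Proof.* If $|I\triangle I'|\le c$, perform the deletions and then the insertions. Otherwise split the bipartite graph $G[I\triangle I']$ as $(A,S,B)$, and put $I_0=I\setminus S$ and $I_1=I'\setminus S$.

The sets $I_0\triangle A$ and $I_0\triangle B$ are independent, and their sizes sum to $|I_0|+|I_1|$. Let $W$ be the larger one. Go from $I$ to $I_0$, then recursively to $W$, then recursively to $I_1$, and finally to $I'$.

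Each of $I_0,W,I_1$ has size at least $\min(|I|,|I'|)-|S|$. The worst loss $k(m)$ for differences of size at most $m$ therefore satisfies $k(m)\le cm^p+k((1-\gamma)m)$. Hence $k(m)=O(m^p)$. ∎

*Proof of Theorem 2.* Let $|I|<(1-\varepsilon)\alpha$, and let $J$ be a maximum independent set. As in the analysis of local search [4], apply Lemma 2 to $G[I\triangle J]$, with cardinality as $\phi$ and $\theta=\varepsilon/8$. This graph has at most $2\alpha$ vertices.

Each set $(I\setminus U_i)\cup(J\cap V_i)$ is independent. Let $g_i$ be its size minus $|I|$. Then
$$\sum_ig_i\ge|J|-|I|-2\sum_i|U_i\cap S|\ge\varepsilon\alpha/2,\qquad\sum_i|U_i|\le4\alpha.$$
So $g_i\ge\varepsilon|U_i|/8$ for some $i$. Let $I'$ be the corresponding set, and join $I$ to it by Lemma 7.

Lemma 6 now applies with $r=O(\varepsilon^{-d})$, $a=\lceil8/\varepsilon\rceil$ and $k=O(\varepsilon^{1-d})$. The resulting exponent is $O(\varepsilon^{-d})$. ∎

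## 5 Lower Bounds

As in [5, 18], we use clique blow-ups. Start with a bipartite graph $H$ with sides $A$ and $B$. Replace each vertex $v$ by a clique of size $m_v$, and join the cliques of adjacent vertices completely.

For fixed $\lambda$, the set $Y$ of occupied cliques is a Markov chain on $\mathcal I(H)$ with stationary weights $w(Y)=\prod_{v\in Y}\lambda m_v$. For $Y_0\notin\mathcal Y$, stationarity and a union bound give
$$\Pr\nolimits_{Y_0}[\text{visit }\mathcal Y\text{ within }t\text{ steps}]\le t\,w(\mathcal Y)/w(Y_0).\tag{3}$$
This remains true when the blow-up is one component of a larger graph.

In our geometric examples, adjacent vertices of $H$ are points at distance $1$, and all other distances are at least $\sqrt2$. Every blow-up is then an intersection graph of balls of diameter $6/5$, hence a unit ball graph.

### 5.1 Relative entropy and total throughput

*Proof of Theorem 4.* Let $H$ be the grid $[L]^d$ with every edge subdivided once. Let $A$ be the set of grid vertices and $B$ the set of subdivision vertices. Put $\ell=L^{d-1}$, so that $|B|=d(L-1)\ell$.

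Replace each $v\in A$ by a clique of size $M^{\deg v}$, and each vertex of $B$ by a clique of size
$$\kappa M^2=\big\lceil M^{2+1/(4d(L-1))}\big\rceil.$$
Then $M^{\ell/4}\le\kappa^{|B|}\le M^{\ell/2}$ and $M^{2d}\le b\le2M^{2d}$. If $u(Y)$ counts the edges of $H$ with no end in $Y$, then
$$w(Y)/w(A)=M^{-u(Y)}\kappa^{|Y\cap B|}.$$

Deleting $j$ uncovered edges leaves at most $j+1$ components, and $Y$ has at most two possible traces on each. So at most $2(2|E(H)|)^j$ sets have $u(Y)=j$. Since $2|E(H)|\le M^{1/8}/2$,
$$\sum_{Y:\,u(Y)\ge j}M^{-u(Y)}\le4M^{-7j/8}.\tag{4}$$

Start from $Y=A$, and let $\mathcal A=\{Y:|Y\cap A|>L^d/2\}$. To leave $\mathcal A$, the chain must reach a state in which $Y\cap A$ bisects the grid. Every bisection cuts at least $\ell$ grid edges [2], and each cut edge contributes an uncovered edge of $H$. By (4), these states have total weight at most $4M^{-3\ell/8}w(A)$. By (3), the chain leaves $\mathcal A$ within $M^{\ell/4}$ steps with probability at most $4M^{-\ell/8}$.

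Every independent set of $H$ satisfies
$$|Y\cap B|\le|B|-\frac12\sum_{v\in Y\cap A}\deg v.\tag{5}$$
All degrees in $A$ are at least $d\ge2$. Thus $\alpha(H)=|B|$, and $|Y\cap B|\le3|B|/4$ on $\mathcal A$. Comparing with the state $B$ and using (4), we get $\pi(\mathcal A)\le4M^{-\ell/16}$. For $t\le M^{\ell/4}$ it follows that
$$D(\nu_t\|\pi)\ge\nu_t(\mathcal A)\ln\frac1{\pi(\mathcal A)}-\ln2=\Omega(\ell\ln M).$$

Now take $m$ disjoint copies. Relative entropy to a product measure is at least the sum of the relative entropies of the marginals. Since $\Lambda=\Theta(\ln M)$ and $\alpha=m|B|$, the first item follows.

For the second item, take one copy and $M=\lceil e^{8dL}\rceil$. Then $\kappa\ge e^2$ and $\ln n=\Theta(L)$. At fugacity $1/e$, the weight of $Y$ relative to $B$ is at most $M^{-u(Y)}e^{-(\alpha-|Y|)}$. By (4) and $xe^{-x}\le1/e$, we obtain $\alpha-T(1/e)\le4/e<2$.

On the other hand, all but $2d\ell$ vertices of $A$ have degree $2d\ge4$. So (5) gives $|Y|\le\alpha-L^d/3$ on $\mathcal A$ for large $L$. At fugacity $1$, this yields $\mathbb E|I_t|\le(1-\frac1{4d})\alpha$ for all $t\le M^{\ell/4}=\exp(\Omega(\ln^dn))$. ∎

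### 5.2 Fixed fugacity and local search

Call $H$ an *$r$-trap* if $|N(X)|\ge|X|$ for all $X\subseteq B$ with $|X|\le r$. Let $H_M$ be the blow-up with cliques of size $M$ on $A$ and size $1$ on $B$. In the blow-up of an $r$-trap, an independent set with at most $r$ vertices in $B$ has size at most $|A|$. From now on, $h=|V(H)|$ is fixed and $M\to\infty$.

**Lemma 8.** *Let $H$ be an $r$-trap with $r\ge1$. For every $\lambda>0$, the dynamics on $H_M$ started from $\emptyset$ occupies $r$ vertices of $B$ simultaneously within $t$ steps with probability at most $O_h(1/M)+2^htM^{-r}$.*

*Proof.* Let $Y$ have exactly $r$ vertices in $B$. If $M\lambda<1$, then $w(Y)/w(\emptyset)\le M^{-r}$, and (3) suffices.

Suppose that $M\lambda\ge1$. Since $|Y\cap A|\le|A|-r$,
$$w(Y)/w(A)\le(M\lambda)^{-r}\lambda^r=M^{-r}.$$
By (3), it remains to show that the chain reaches the state $A$ before any insertion in $B$, except with probability $O_h(1/M)$.

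Count only steps that change the state. From a proper subset of $A$, the next change is an insertion in $A$ with probability at least $1/(2h+1)$. It is an insertion in $B$ with probability at most $h/M$. The expected number of changes until $A$ is full or $B$ is entered is at most $h(2h+1)^h$. Multiplying this by $h/M$ gives the claim. ∎

*Proof of Theorem 3(2).* Let $I$ be an $r$-local optimum and $J$ a maximum independent set with $|I|<\rho|J|$. The sets $A=I\setminus J$ and $B=J\setminus I$ induce an $r$-trap $H$ with $|A|<\rho|B|$. The graph $H_M$ belongs to $\mathcal C$, has $\Theta(M)$ vertices, and has independence number at least $|B|$. Apply Lemma 8. ∎

Planar traps of optimal order were constructed in [13]. A piece of the hexagonal lattice gives one among unit disk graphs.

*Proof of Theorem 5 for $d=2$.* Take vertices $b_{i,x}\in B$ for $0\le i\le L$ and $a_{i,x}\in A$ for $0\le i<L$, where $0\le x\le2L-i$. Place $b_{i,x}$ at $(\sqrt3(x+i/2),\,3i/2)$, and place $a_{i,x}$ one unit above it. The neighbors of $b_{i,x}$ are those of $a_{i,x},a_{i-1,x},a_{i-1,x+1}$ that exist. We have
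$$|B|-|A|=L+1\ge|B|/(2L+1).$$

Let $X\subseteq B$ have $y_i$ vertices in row $i$. Row $i-1$ of $N(X)$ has at least $y_{i-1}$ vertices, and at least $y_i+1$ if $y_i>0$. Use the first bound below row $j$ and the second from row $j$ upward. For every $j$, this gives
$$|N(X)|\ge|X|-y_j+|\{i>j:y_i>0\}|.$$
If $|N(X)|<|X|$, downward induction shows that $y_j\ge L-j+1$ for all $j$. Then $|X|\ge\binom{L+2}2$.

Thus $H$ is a $\lceil L^2/2\rceil$-trap. Choose $L=\Theta(1/\varepsilon)$ with $1/(2L+1)>\varepsilon$, and apply Lemma 8. ∎

### 5.3 Arbitrary schedules

When $\lambda$ varies, there is no stationary measure to compare with. We use a stronger kind of trap, together with a potential function that does not depend on $\lambda$. A *private neighbor* of $X\subseteq B$ is a vertex with exactly one neighbor in $X$.

**Lemma 9.** *Suppose that the vertices of $B$ have degree at most $3$, and that every nonempty $X\subseteq B$ with $|X|\le r$ has a private neighbor. Then $H$ is an $r$-trap. For large $M$ and any schedule, the dynamics on $H_M$ started from $\emptyset$ occupies $r$ vertices of $B$ simultaneously within $t$ steps with probability at most $(t+2)(8h^2/M)^{r/3}$.*

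*Proof.* Removing from $X$ a vertex that has a private neighbor lowers $|N(X)|$. By induction, $H$ is an $r$-trap.

Let $X$ be the occupied part of $B$, and let $f$ be the number of vacant cliques in $A\setminus N(X)$. Put
$$\theta=\frac1{4h},\qquad K=\Big(\frac M{8h^2}\Big)^{1/3}\ge4,\qquad\Phi=K^{|N(X)|}(1+\theta)^f.$$
We bound the expected change of $\Phi$ in one step, in units of $\Phi/(n(1+\lambda))$.

*Insertions.* If $f=0$, no insertion changes $\Phi$. If $f\ge1$, insertions in $A$ contribute at most $-\lambda M\theta/2$. Insertions in $B$ contribute at most $\lambda hK^3=\lambda M\theta/2$. The total is nonpositive for every $\lambda$.

*Deletions.* Deletions in $A$ contribute at most $h\theta=1/4$. Deleting a vertex of $X$ that has $j$ private neighbors multiplies $\Phi$ by $((1+\theta)/K)^j\le1$. If $0<|X|\le r$, some vertex has $j\ge1$ and contributes at most $-1/2$.

The expected change is therefore nonpositive when $0<|X|\le r$. When $X=\emptyset$, we have $\Phi<2$ and the expected change is at most $1$.

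Stop the process when $|X|=r$. The stopped potential has expectation at most $t+2$ at time $t$. It is at least $K^r$ if the process has stopped. Markov's inequality concludes. ∎

To realize such a graph with balls, we lay out an expander code in a grid. Layouts of this volume go back to Kolmogorov and Barzdin [14], and subdivision is used to make codes geometrically local in [16].

*Proof of Theorem 5 for $d\ge3$.* We use the following property of random biregular graphs (see [22]). There are constants $\Delta\ge3$ and $\beta>0$ such that, for every large even $q$, some bipartite multigraph has $q$ *bits* of degree $\Delta$ and $q/2$ *checks* of degree $2\Delta$, and every nonempty set $Q$ of at most $\beta q$ bits has more than $\Delta|Q|/2$ neighbors. In particular, some check is joined to such a set $Q$ by exactly one edge.

**Layout.** Let $L$ be a large multiple of $2\Delta$, and put $q=L^{d-1}/\Delta$. In each of two horizontal hyperplanes of $\mathbb Z^d$, place terminals at $\{4,8,\dots,4L\}^{d-1}$. Group the bottom terminals into runs of $\Delta$ along the first axis, one run per bit. Group the top terminals into runs of $2\Delta$, one per check. Join each run by a straight segment. The edges of the code define a bijection from bottom terminals to top terminals, which we realize by disjoint *wires*.

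Every permutation of $[L]^{d-1}$ is a product of $2d-3$ permutations that each change only one coordinate. This is a standard consequence of Kőnig's edge-coloring theorem, by induction on the dimension.

One factor, acting along axis $i$, fits in a slab of height $L+2$. Choose another horizontal axis $i'$, which exists because $d\ge3$. The $j$-th wire of each line proceeds as follows:

- it climbs to height $j$ and takes one step along $i'$;
- it runs along $i$ to its target and takes a second step along $i'$;
- it climbs to height $L+1$, takes two steps back along $i'$, and climbs one more step.

These paths are disjoint. Stack the slabs, and add one vertical step so that the total height is odd. Finally, dilate by a factor of $3$, replacing each edge by a straight path.

The result is an induced subgraph $H$ of $\mathbb Z^d$ with $O(L^d)$ vertices. Let $B$ be its even side and $A$ its odd side. Bottom terminals lie in $B$, and top terminals lie in $A$.

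All degrees are $2$, except for $q(\Delta-2)$ vertices of $B$ and $q(\Delta-1)$ vertices of $A$, which have degree $3$. Counting edges from both sides gives
$$|B|-|A|=q/2=\Omega(|B|/L).$$

**Private neighbors.** Let $X\subseteq B$ be nonempty and have no private neighbor. For a bit, consider the tree formed by its segment and its wires, without the top terminals. Its vertices in $A$ have degree $2$. Hence $X$ contains all or none of its vertices in $B$. In the first case, call the bit *selected*.

For a check, consider the tree formed by its segment and the vertex just below each of its terminals. If $X$ meets this tree, then $X\cup N(X)$ induces in it a forest with at least two leaves. A leaf cannot lie in $A$, since it would be a private neighbor. Nor can it be a vertex of $B$ on the segment, whose two neighbors both lie in $N(X)$. So at least two wires of this check come from selected bits.

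Thus some bit is selected, and no check is joined to the selected bits by exactly one edge. More than $\beta q$ bits are therefore selected. Each contributes at least $L$ vertices to $X$, so $|X|>\beta qL$.

Lemma 9 applies with $r=\lfloor\beta qL\rfloor=\Omega(L^d)$. Choose $L=\Theta(1/\varepsilon)$ so that $|A|<(1-\varepsilon)|B|$, and take $t=n^{r/4}$. ∎

## 6 Conclusion

On ball graphs, the Glauber dynamics approaches equilibrium in normalized relative entropy long before it mixes, and a suitable fugacity makes it an approximation scheme. The exponent $1/\varepsilon^d$ matches that of local search. In dimension at least three, no schedule reaches the exponent $1/\varepsilon^{d-1}$ available to algorithms that use the geometry.

We leave three questions open.

- Can a schedule achieve $n^{o(1/\varepsilon^2)}$ on disk graphs? The construction of Section 5.3 needs a third dimension to cross wires.
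- Does Theorem 1 hold under the hypothesis of Theorem 2, and in particular for pseudo-disk graphs?
- Is the exponent in Theorem 1 optimal when $b$ and $\lambda$ stay bounded as $\varepsilon\to0$? Theorem 4 uses cliques of size polynomial in $1/\varepsilon$.
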